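# Global Convergence of Kernel Gradient Descent for Minimum Error Entropy at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum error entropy is a principle of information theoretic learning designed for regression with non-Gaussian noise. Its risk is not convex. The convergence theory of its kernel gradient descent implementation requires the bandwidth to grow with the sample size, which turns the method into a perturbation of least squares. In this paper we remove that requirement. We consider Matérn kernels on a connected input space, any fixed bandwidth, and any noise distribution independent of the input. We show that a local minimizer of the regularized risk that improves on the zero function can have a large excess risk only if it pays a comparable penalty. Consequently, perturbed gradient descent approaches the global minimum of the risk when the regularization parameter is repeatedly halved. Two further runs of gradient descent give the minimax optimal learning rate.

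## 1 Introduction

Information theoretic learning trains a model with entropies and divergences in place of second order moments [16]. Its main tool for regression is the minimum error entropy (MEE) principle. In the model

$$Y=f^*(X)+\epsilon, \tag{1}$$

MEE looks for a function $f$ whose error $Y-f(X)$ has small Rényi quadratic entropy. The entropy is estimated with a Parzen window of bandwidth $h$. The method is intended for heavy tailed, skewed or multimodal noise, and it is usually implemented by gradient descent.

The resulting optimization problem is not convex. Hu, Wu and Zhou proved the convergence of gradient descent for linear MEE [9] and for kernel MEE [10, 11] by taking $h$ large. In the kernel case $h$ grows like a power of the sample size, and the MEE gradient is treated as the least squares gradient plus a vanishing remainder. In practice, however, the method works with small and moderate bandwidths. They point this out in [11], and ask for techniques that can handle the pairwise non-convex loss.

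The purpose of this paper is to prove global convergence when $h$ is fixed and arbitrary. The obstacle is easy to describe. Suppose that the noise has two modes at distance $D$, and that $f-f^*$ is close to $0$ on one part of the input space and close to $D$ on the rest. The residuals of the two parts then share a mode, and a small relative shift of the two levels increases the entropy. For linear models this produces bad local minimizers. A reproducing kernel Hilbert space can approximate such a configuration for any partition of the input space, so one might expect it to behave worse.

We show that it behaves better, because the interface between the parts can move. Moving it changes the weights of a mixture, and the MEE risk is concave in those weights. Hence the configuration can be stable only if the regularization term holds it in place, and this requires a penalty comparable to the excess risk. Each halving of the regularization parameter removes half of the penalty from the objective, so a large penalty cannot persist.

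Section 2 states the algorithm and the results, and relates them to earlier work. Section 3 analyzes the local minimizers. Section 4 proves the convergence of the algorithm.

## 2 Algorithms and main results

### 2.1 Kernel gradient descent with decreasing regularization and its convergence

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from (1). For a windowing function $G$ and a bandwidth $h>0$, put $G_h(t)=h^2G(t^2/2h^2)$. We make four assumptions.

**(A1)** The input space $\mathcal X$ is the closure of a bounded connected Lipschitz open set $\Omega\subset\mathbb R^n$. The density $p$ of $X$ is positive on $\mathcal X$ and is the restriction of a $C^2$ function.

**(A2)** The noise $\epsilon$ is independent of $X$. Its distribution is arbitrary.

**(A3)** We have $f^*\in\mathcal H_K$. Here $K$ is normalized by $K(x,x)=1$ and is the reproducing kernel of $H^s(\mathbb R^n)$ with the norm

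$$\|f\|_K^2=\sum_{|\alpha|\le s}a_\alpha\int_{\mathbb R^n}|\partial^\alpha f|^2,\qquad a_\alpha>0, \tag{2}$$

for an integer $s\ge2$ with $s>n/2$.

**(A4)** The function $G_h$ is nonnegative, integrable and not identically zero. Moreover $G_h(t)=\int e^{it\xi}\widehat G_h(\xi)d\xi$ with $\widehat G_h\ge0$ and $\int(1+\xi^4)\widehat G_h<\infty$.

Assumption (A3) covers the Matérn kernels of order $s-n/2$ with any length scale. We regard functions as defined on all of $\mathbb R^n$. Assumption (A4) holds for the Gaussian window $G(u)=e^{-u}$ and every $h$. The noise need not have a moment, a density, a center of symmetry or a unique mode.

The empirical risk and the risk of MEE are

$$\mathcal R_{\mathbf z}(f)=-\frac1{m^2}\sum_{i,j=1}^mG_h\big(y_i-f(x_i)-y_j+f(x_j)\big),\qquad \mathcal R(f)=-\mathbf E\,G_h\big(Y-f(X)-Y'+f(X')\big),$$

where $(X',Y')$ is an independent copy of $(X,Y)$. Adding $\frac\lambda2\|f\|_K^2$ gives the regularized risks $\mathcal R_{\mathbf z,\lambda}$ and $\mathcal R_\lambda$. Let $\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)$ be the excess risk. We will see that, with $g=f-f^*$,

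$$\mathcal E(f)\asymp\mathbf E\min\{(g(X)-g(X'))^2,1\}. \tag{3}$$

Thus $f^*$ is the global minimizer of $\mathcal R$, up to the additive constant that MEE cannot identify.

Constants $c,C,\gamma,m_0$ may depend on $\Omega,p,K,G,h$, the noise distribution and $f^*$. They never depend on $m$, $\lambda$ or $f$. If $s\ge3$, they depend on $f^*$ only through an upper bound for $\|f^*\|_K$.

**Definition 1.** *A function $f\in\mathcal H_K$ is an $\varepsilon$-stable point of a functional $\mathcal F$ if $\|\nabla\mathcal F(f)\|_K\le\varepsilon$ and $\nabla^2\mathcal F(f)\succeq-\varepsilon I$.*

Local minimizers are $0$-stable. Our first result controls stable points of arbitrarily large norm.

**Theorem 2.** *Assume (A1)–(A4) and let $\kappa>0$. There is a constant $C$, depending also on $\kappa$, with the following property. If $0<\lambda\le1$ and $f$ is a $\lambda^5$-stable point of $\mathcal R_\lambda$ with $\mathcal R(f)\le-\kappa$, then*

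$$\mathcal E(f)\le C\lambda\big(1+\|f\|_K^2\big).$$

Since $\mathcal R(0)<0$, the choice $\kappa=-\mathcal R(0)$ covers all stable points that are no worse than the zero function. The global minimizer of $\mathcal R_\lambda$ has excess risk $O(\lambda)$. The next result shows that other local minimizers do exist, and that for them the term $\|f\|_K^2$ is needed.

**Proposition 3.** *Let $\mathcal X=[0,1]$, $s=2$, $f^*=0$, $G(u)=e^{-u}$, and let $\epsilon=\pm\frac12$ with equal probabilities. There are a density $p$ satisfying (A1) and a bandwidth $h$ such that, for all small $\lambda$, the functional $\mathcal R_\lambda$ has a local minimizer $f$ with*

$$c\lambda^{1/4}\le\mathcal E(f)\le\mathcal E(f)+\lambda\|f\|_K^2\le C\lambda^{1/4}.$$

We turn to the algorithm. Put $L=1+8\max_{0\le k\le3}\|G_h^{(k)}\|_\infty$. The first three derivatives of $\mathcal R_{\mathbf z}$ and $\mathcal R$ are bounded by $L-1$. So for $\lambda\le1$ the regularized risks have $L$-Lipschitz gradients and Hessians. The regularized kernel gradient descent of [11] is the iteration

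$$f_{t+1}=f_t-\eta\big(\nabla\mathcal R_{\mathbf z}(f_t)+\lambda f_t\big). \tag{4}$$

To leave saddle points we use the perturbed gradient descent of Jin et al. [12], which adds a small random vector when the gradient is small. Suppose that an objective on $\mathbb R^d$ has $L$-Lipschitz gradient and Hessian, and that its initial value exceeds its infimum by at most $\Delta$. By [12, Theorem 3], for $\varepsilon\le L$ this method returns an $\varepsilon$-stable point with probability $1-\delta$ in

$$O\Big(\frac{L^3\Delta}{\varepsilon^4}\log^4\frac{dL^3\Delta}{\varepsilon^4\delta}\Big)$$

steps. By construction, the objective at the output is at most its initial value.

We run this method in the span of $K_{x_1},\dots,K_{x_m}$. On the orthogonal complement the gradient of $\mathcal R_{\mathbf z,\lambda}$ has no component and the Hessian is $\lambda I$. Hence the output is $\varepsilon$-stable in $\mathcal H_K$.

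**Algorithm.** Set $\hat f_0=0$ and $\lambda_j=2^{-j}$. For $1\le j\le\log_2m$, let $\hat f_j$ be the output of perturbed gradient descent on $\mathcal R_{\mathbf z,\lambda_j}$ started at $\hat f_{j-1}$, with $\varepsilon=m^{-1/2}$, $\delta=m^{-2}$ and $\Delta=G_h(0)$.

This is the usual way of computing a regularization path with warm starts. The bandwidth is never changed.

**Theorem 4.** *Assume (A1)–(A4). There are constants $\gamma>0$, $C$ and $m_0$ such that for $m\ge m_0$, with confidence at least $1-1/m$,*

$$\mathcal E(\hat f_j)\le C\Big(\lambda_j^\gamma+\frac{\log m}{m\lambda_j}\Big)\qquad\text{for all }1\le j\le\log_2m.$$

The local minimizer in Proposition 3 is a narrow spike, and such spikes may limit the exponent $\gamma$. A short run with stronger regularization removes them. Let

$$\lambda_*=m^{-2s/(2s+n)},\qquad J=\lfloor\log_2(1/\lambda_*)\rfloor.$$

Starting from $\hat f_J$, perform two runs of (4) with $\eta=1/L$ and no perturbation.

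1. Take $\lceil\log^3m\rceil$ steps with $\lambda=1/\log m$.
2. Continue with $\lambda=\lambda_*$ until $\|\nabla\mathcal R_{\mathbf z,\lambda_*}(f_t)\|_K\le\lambda_*$. Call the result $\hat f$.

**Theorem 5.** *Assume (A1)–(A4). For $m\ge m_0$, with confidence at least $1-1/m$, the whole procedure takes $O(m^2\log^5m)$ gradient steps and*

$$\mathbf{var}[\hat f(X)-f^*(X)]\le Cm^{-\frac{2s}{2s+n}}.$$

This is the minimax rate for balls of $H^s$, which cannot be improved even for Gaussian noise [18]. The procedure uses no information about the noise or about $\|f^*\|_K$.

### 2.2 Comparisons with the literature and discussions

The closest results are those of Hu, Wu and Zhou. For $f^*\in\mathcal H_K$ and bounded outputs, they obtain the capacity independent rate $O(m^{-1/3})$ for (4) in [11]. In [10] they obtain minimax rates for the unregularized iteration. Both results need $h$ to grow polynomially in $m$, as does the recent analysis of kernel gradient descent with robust pointwise losses in [15]. Theorem 5 gives the optimal order for every fixed $h$. This agrees with the insensitivity to $h$ reported in [11].

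For small or fixed bandwidths, Fan, Hu, Wu and Zhou [7] proved consistency results for the global empirical minimizer, without addressing its computation. We use their Fourier representation of the risk. Earlier approaches to the non-convexity of MEE act on the bandwidth, either by annealing it [6] or by choosing it so that the objective has a generalized convexity property [20]. For pointwise robust losses in finite dimensions, Mei, Bai and Montanari [14] exclude bad stationary points under a sign condition on the expected score. The analogous condition for MEE fails for multimodal noise, as Proposition 3 shows.

Several tools in our proof come from other subjects. Deformations of the domain, called inner variations, are standard in the study of phase transitions; see [13]. Step 2 in the proof of Theorem 2 is in the spirit of Allard's constancy lemma [2]. Lemma 7 adapts the Calderón–Zygmund and Whitney decompositions [17]. Controlling one term of an energy by varying its coefficient is related to Struwe's monotonicity trick [19].

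Connectedness and some regularity of $f^*$ are both necessary for Theorem 2. For the noise in Proposition 3 and small $h$, the function $t\mapsto\mathbf EG_h(t+\epsilon'-\epsilon)$ has a strict local maximum at some $D$ near $1$. If $f^*$ takes exactly the two values $0$ and $D$, then $f=0$ is a local minimizer of $\mathcal R_\lambda$ for every $\lambda$, and $\mathcal E(0)>0$. Such a target belongs to $\mathcal H_K$ when $\mathcal X$ has two components, and it is a step function when $\mathcal X$ is connected. Some restriction like (A2) is also needed, because for heteroskedastic noise even the minimizer of the error entropy can differ from $f^*$ [7]. The large bandwidth results do not need this restriction.

Our results have limitations. The constants, including $m_0$, are not explicit and may be large. We do not treat Gaussian reproducing kernels or the unregularized iteration. We also note that convex robust losses give other routes to the rate in Theorem 5. What is new here is that gradient descent on the entropy criterion itself reaches this rate from $f=0$, with no pilot estimator.

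## 3 Local minimizers of the regularized risk

In this section we prove Theorem 2 and Proposition 3. Define

$$\phi(t)=\mathbf EG_h(t+\epsilon'-\epsilon)=\int e^{it\xi}d\nu(\xi),\qquad d\nu=|\mathbf Ee^{i\xi\epsilon}|^2\,\widehat G_h(\xi)\,d\xi.$$

The function $\phi$ is even and nonnegative, has four bounded derivatives, and vanishes at infinity. The density of $\nu$ is continuous and positive at $0$. Therefore $\phi''(0)<0$ and

$$c\min\{t^2,1\}\le\phi(0)-\phi(t)\le C\min\{t^2,1\}. \tag{5}$$

Since $\mathcal R(f)=-\mathbf E\phi(g(X)-g(X'))$, this proves (3). Fix $\delta_0\in(0,1]$ such that $\phi''\le\phi''(0)/2$ on $[-\delta_0,\delta_0]$.

Let $\Phi(t)$ be the function $\xi\mapsto e^{it\xi}$ in $L^2(\nu)$, regarded as a real Hilbert space. Then $\Phi$ is $C^2$ with bounded derivatives, and $\langle\Phi(t),\Phi(t')\rangle=\phi(t-t')$. For $f\in\mathcal H_K$ we write

$$g=f-f^*,\qquad \mu=\mathbf E\Phi(g),\qquad V(t)=\langle\Phi(t),\mu\rangle=\mathbf E\phi(t-g),\qquad P=\lambda(1+\|f\|_K^2).$$

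Inside expectations $g$ means $g(X)$, and $\mathcal E$ stands for $\mathcal E(f)$. We have

$$\mathcal R(f)=-\|\mu\|^2=-\mathbf EV(g),\qquad\mathcal E=\mathbf E[\phi(0)-V(g)],\qquad\nabla\mathcal R(f)=-2\mathbf E[V'(g)K_X]. \tag{6}$$

Expanding the square gives, for every $a\in\mathbb R$,

$$\mathcal E+\|\mu-\Phi(a)\|^2=2(\phi(0)-V(a)). \tag{7}$$

**Lemma 6.** *There is a constant $e_0>0$ such that $\mathcal E\le e_0$ implies $\mathcal E\le C\big(\mathbf EV'(g)^2+\mathbf{var}\,V(g)\big)$.*

*Proof.* Let $a$ maximize $V$. Then $V(a)\ge\mathbf EV(g)=\phi(0)-\mathcal E$, and (7) gives $\|\mu-\Phi(a)\|^2\le\mathcal E$. Hence $\|V-\phi(\cdot-a)\|_{C^2}\le C\sqrt{\mathcal E}$.

Let $e_0$ be small. Since $V'(a)=0$, we get $|V'(t)|\ge c|t-a|$ for $|t-a|\le\delta_0$. By (5), we get $\mathbf EV(g)-V(t)\ge c$ for $|t-a|>\delta_0$. Thus, for all $t$,

$$\min\{(t-a)^2,1\}\le C\big(V'(t)^2+(V(t)-\mathbf EV(g))^2\big).$$

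Finally, (5) and (7) give $\mathcal E\le C\,\mathbf E\min\{(g-a)^2,1\}$. □

We call $\psi$ a *test function* if $\psi=\chi(g)$ or $\psi=\chi'(g)$, where $\chi$ is an average of translates of $\phi$. The examples we need are $V(g)$, $V'(g)$ and $\phi(g-a)$. A nonnegative function satisfies $\chi'^2\le2\|\chi''\|_\infty\chi$. So every test function satisfies

$$|\psi|\le C,\qquad|\nabla\psi|\le C|\nabla g|,\qquad\psi^2\le C\chi(g). \tag{8}$$

For a ball $B$ of radius $r$, let $\mathrm{av}_B$ denote the Lebesgue average, and put

$$N(g,B)^2=\sum_{j=1}^sr^{2j}\,\mathrm{av}_B|\nabla^jg|^2.$$

If $B\subset B'$, then $N(g,B)^2\le(|B'|/|B|)N(g,B')^2$. We use three standard facts.

First, the Poincaré and Sobolev inequalities give a polynomial $\pi$ of degree less than $s$ with

$$\sup_B|g-\pi|+N(g-\pi,B)\le Cr^s\big(\mathrm{av}_B|\nabla^sg|^2\big)^{1/2}. \tag{9}$$

Second, such polynomials satisfy $N(\pi,B)\asymp\mathrm{osc}_B\,\pi$ and $N(\pi,DB)\le CD^{s-1}N(\pi,B)$ for $D\ge1$. They also satisfy the Remez inequality [5]

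$$\sup_B|\pi|\le\big(4n|B|/|S|\big)^s\sup_S|\pi|\qquad\text{for measurable }S\subset B. \tag{10}$$

Third, since $\Omega$ is Lipschitz, a ball of radius at most $2$ satisfies $|B\cap\Omega|\ge c|B|$ if its center is in $\mathcal X$, and $|B\setminus\Omega|\ge c|B|$ if its center is on $\partial\Omega$.

The next lemma constructs a partition of unity adapted to $g$. Its pieces are large enough to be deformed at little cost in the penalty, and small enough to resolve all test functions. From now on, $C_\tau$ denotes constants that may depend on a parameter $\tau\in(0,1)$, while $c$ and $C$ do not.

**Lemma 7.** *For each $\tau\in(0,1)$ there is $C_\tau$ such that the following holds whenever $C_\tau P\le1$. There are finitely many balls $B_i$, with centers in $\mathcal X$ and radii $r_i\le1$, and functions $0\le\varphi_i\in C_c^\infty(B_i)$ with these properties.*

*(i) We have $\sum_i\varphi_i=1$ on $\Omega$ and $|\nabla^k\varphi_i|\le Cr_i^{-k}$ for $k\le s+1$. The balls $5B_i$ have bounded overlap. If $B_i$ meets $B_j$, then $r_j\ge r_i/2$ and $2B_j\subset5B_i$.*

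*(ii) For every $i$, $\ \lambda r_i^{-2s}\big(1+N(g,B_i)^2\big)\le\tau$.*

*(iii) For every test function $\psi$, with $\psi_i=\mathrm{av}_{B_i\cap\Omega}\,\psi$,*

$$\omega(\psi)^2:=\sum_i\int_{B_i\cap\Omega}|\psi-\psi_i|^2\le\tau\mathcal E+C_\tau P.$$

*Proof.* We will choose a large $M$, a small $\delta$ and a large $A$, in this order and depending on $\tau$. Put $\ell=A\lambda^{1/2s}$ and $Q=\ell^{2s}(1+\|g\|_K^2)\le CA^{2s}P$. We may assume $Q\le1$, so that $\ell\le1$. Split $\Omega$ into

$$Z_1=\Big\{x\in\Omega:\sup_{r>0}\ell^{2s}\,\mathrm{av}_{B(x,r)}|\nabla^sg|^2>1\Big\},\qquad Z_2=\{x\in\Omega\setminus Z_1:N(g,B(x,\ell))>M\},$$

and $F=\Omega\setminus(Z_1\cup Z_2)$. The Hardy–Littlewood maximal inequality gives $|Z_1|\le CQ$.

*Step 1: growth around $F$.* Let $x\in F$, $r\ge\ell$ and $D\ge2$. Applying (9) on $B(x,Dr)$ and using the growth bound for polynomials, we get

$$N(g,B(x,Dr))\le CD^{s-1}N(g,B(x,r))+C_D(r/\ell)^s.$$

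Fix $D$ so that $CD^{s-1}\le D^s/2$, and iterate from $r=\ell$. This gives

$$N(g,B(x,r))\le CM(r/\ell)^s\qquad(x\in F,\ r\ge\ell). \tag{11}$$

*Step 2: test functions are small off $F$.* Let $x\in Z_2$ and $B=B(x,\ell)$. For large $M$, the polynomial in (9) satisfies $|g-\pi|\le C$ on $B$, and $\sup_B|\pi-a|\ge cM$ for every $a$. By (10), the set $\{|g-a|\le\sqrt M\}$ occupies at most a fraction $CM^{-1/2s}$ of $B$. Hence every average $\chi$ of translates of $\phi$ satisfies

$$\mathrm{av}_B\,\chi(g)\le\theta(M):=CM^{-1/2s}+\sup_{|t|\ge\sqrt M}\phi(t),$$

and $\theta(M)\to0$ as $M\to\infty$. Taking $\chi=V$ and $M$ large, we get $\int_{B\cap\Omega}(\phi(0)-V(g))\ge c|B|$.

The balls of radius $\ell$ centered at a maximal $\ell$-separated subset of $Z_2$ cover $Z_2$ with bounded overlap. By (6), their total volume is at most $C\mathcal E$. With (8) we conclude that

$$\int_{\Omega\setminus F}\psi^2\le CQ+C\theta(M)\mathcal E. \tag{12}$$

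*Step 3: the gradient near $F$.* Let $x\in F$ and $B=B(x,2\ell)$. By (10) and Chebyshev's inequality, the supremum of a polynomial of degree less than $s$ on $B$ is bounded by a multiple of its quadratic mean on $B\cap\Omega$. So (9) gives

$$\ell^2\int_B|\nabla g|^2\le C\inf_a\int_{B\cap\Omega}|g-a|^2+C\ell^{2s}\int_B|\nabla^sg|^2.$$

By (9) and (11), $\mathrm{osc}_B\,g\le CM$. Given $a'\in\mathbb R$, let $a$ be the nearest point of $[\inf_Bg,\sup_Bg]$. Then $|g-a|^2\le CM^2\min\{|g-a'|^2,1\}$ on $B$. Averaging over $a'=g(X')$ and using (5), we see that the infimum above is at most $CM^2\int_{B\cap\Omega}(\phi(0)-V(g))$. Summing over a maximal $\ell$-separated subset of $F$ yields

$$\ell^2\int_{\{\mathrm{dist}(\cdot,F)<\ell\}}|\nabla g|^2\le C(M^2\mathcal E+Q). \tag{13}$$

*Step 4: the partition.* Let

$$r(x)=\tfrac1{20}\min\{1,\ \delta\ell+\mathrm{dist}(x,F)\},$$

with $\mathrm{dist}(x,\emptyset)=\infty$. Choose a maximal family of points $x_i\in\mathcal X$ for which the balls $B(x_i,r(x_i)/5)$ are disjoint. Put $r_i=r(x_i)$ and $B_i=B(x_i,r_i)$. Since $r$ is $\frac1{20}$-Lipschitz, the balls $\frac12B_i$ cover $\mathcal X$ and the geometric assertions in (i) hold. Take rescaled cutoffs $\zeta_i\in C_c^\infty(B_i)$ with values in $[0,1]$ that equal $1$ on $\frac12B_i$. Setting $\varphi_i=\zeta_i\prod_{j<i}(1-\zeta_j)$ proves (i).

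If $B_i$ meets $F$, then $r_i\le\delta\ell/19$, and we bound its contribution to $\omega(\psi)^2$ by the Poincaré inequality on $B_i$. Otherwise we bound the contribution by $\int_{B_i\cap\Omega}\psi^2$. From (8), (12) and (13),

$$\omega(\psi)^2\le C\big(\theta(M)+\delta^2M^2\big)\mathcal E+CQ.$$

Choosing $M$ and then $\delta$ gives (iii).

If $r_i=\frac1{20}$, the left side of (ii) is at most $CA^{-2s}Q$. Otherwise there is $x\in F$ with $B_i\subset B(x,21r_i/\delta)$, and $21r_i/\delta\ge\ell$. By (11), the left side of (ii) is then at most $C_\delta M^2A^{-2s}$. A large $A$ gives (ii). □

Next we construct a vector field that expands the region where a test function is large.

**Lemma 8.** *In the setting of Lemma 7, let $\psi$ be a test function and $\sigma^2=\mathbf{var}\,\psi(X)$. There are $b\in C_c^\infty(\Omega;\mathbb R^n)$ and numbers $\beta_i\ge0$ such that*

$$|\nabla^kb|\le C\beta_ir_i^{1-k}\ \text{ on }B_i\cap\Omega\quad(1\le k\le s+1),\qquad\sum_i\beta_i^2|B_i|\le C\sigma^2, \tag{14}$$

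$$\int_\Omega\psi\,\mathrm{div}(pb)\ge\sigma^2-C\sigma\,\omega(\psi). \tag{15}$$

*Moreover $\|b\|_{H^1}\le C\sigma$, $\|\nabla b\|_{L^4}\le C$, and $\|\nabla^kb\|_\infty\le C\lambda^{-k/2s}$ for $0\le k\le s+1$.*

*Proof.* We use Bogovskii's theorem [4, 1]. On a bounded connected Lipschitz open set, the divergence has a linear right inverse $\mathcal B$ that is bounded from the mean zero functions in $L^q$ to $W_0^{1,q}$ for every $1<q<\infty$. Put

$$b_0=p^{-1}\mathcal B\big(p(\psi-\mathbf E\psi)\big),$$

extended by zero. Then $\int\psi\,\mathrm{div}(pb_0)=\sigma^2$ and $\|b_0\|_{H^1}\le C\sigma$. Taking $q=n+3$ also gives $\|b_0\|_\infty+\|\nabla b_0\|_{L^4}\le C$.

Let $c_i=\mathrm{av}_{B_i}b_0$ if $B_i\subset\Omega$, and let $c_i=0$ otherwise. In the second case $b_0$ vanishes on a fixed fraction of $2B_i$. So in both cases the Poincaré inequality gives

$$\int_{B_i}|b_0-c_i|^2\le Cr_i^2\int_{2B_i}|\nabla b_0|^2.$$

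Define $b=\sum_i\varphi_ic_i$ and $\beta_i^2=\mathrm{av}_{5B_i}|\nabla b_0|^2$. If $B_j$ meets $B_i$, comparison with $\mathrm{av}_{5B_i}b_0$ gives $|c_j-c_i|\le Cr_i\beta_i$. Since $b=c_i+\sum_j\varphi_j(c_j-c_i)$ on $B_i\cap\Omega$, we obtain (14) and the $H^1$ bound. Jensen's inequality gives $\sum_i\beta_i^4|B_i|\le C$, hence the $L^4$ bound. The uniform bounds follow from $|c_i|\le C$ and from $r_i\ge\lambda^{1/2s}$, which is implied by (ii).

Finally, $p(b-b_0)=\sum_ip\varphi_i(c_i-b_0)$ on $\Omega$. Each summand lies in $H_0^1(\Omega)$. Its divergence therefore has integral zero, and it has $L^2$ norm at most $C\beta_i|B_i|^{1/2}$. So we may replace $\psi$ by $\psi-\psi_i$ when integrating against it. The Cauchy–Schwarz inequality gives $|\int\psi\,\mathrm{div}(p(b-b_0))|\le C\sigma\omega(\psi)$, which proves (15). □

We now transport the error $g$ along $b$. Since $f^*$ has only $s$ derivatives, we split it as $f^*=f^\flat+f^\sharp$. Here $f^\flat$ is the Fourier truncation of $f^*$ to a ball so large that $\|f^\sharp\|_{H^2}\le\tau$. Both parts have $K$-norm at most $\|f^*\|_K$. If $s\ge3$, the radius of truncation depends on $f^*$ only through $\|f^*\|_K$.

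For small $t$, the map $\Psi_t(x)=x+tb(x)$ is a diffeomorphism of $\mathbb R^n$ preserving $\Omega$. Put $u=f-f^\flat=g+f^\sharp$ and

$$f^{(t)}=f^\flat+u\circ\Psi_t^{-1},\qquad\mu_t=\mathbf E\Phi(f^{(t)}-f^*),\qquad\Pi(t)=\tfrac\lambda2\|f^{(t)}\|_K^2.$$

Dots denote derivatives at $t=0$.

**Lemma 9.** *In the setting of Lemma 8, suppose that $f\in H^{s+2}$ and $P\le1$. Then*

$$|\dot\Pi|\le C_\tau\sqrt P\,\sigma,\qquad|\ddot\Pi|\le C\tau+C_\tau P, \tag{16}$$

$$\dot\mu=\int_\Omega\Phi(g)\,\mathrm{div}(pb)-\int_\Omega\Phi'(g)(b\cdot\nabla f^\sharp)\,p, \tag{17}$$

$$|\langle\mu,\ddot\mu\rangle|\le C\sqrt{\mathbf{var}\,V(g)}+C\tau. \tag{18}$$

*Proof.* Let $D_t=(I+t\nabla b)^{-T}\nabla$. A change of variables in (2) gives

$$\|u\circ\Psi_t^{-1}\|_K^2=\sum_{|\alpha|\le s}a_\alpha\int|D_t^\alpha u|^2\det(I+t\nabla b).$$

For $|\alpha|\ge1$ and $l=1,2$, the $l$-th derivative of $D_t^\alpha u$ at $t=0$ is a linear combination of products $\partial^{k_1}b\cdots\partial^{k_l}b\;\partial^ju$. The orders in these products satisfy $k_1,\dots,k_l,j\ge1$ and $(k_1-1)+\dots+(k_l-1)=|\alpha|-j$. By (14), this derivative is bounded on $B_i\cap\Omega$ by $C\beta_i^lU_i$, where

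$$U_i=\sum_{j=1}^sr_i^{j-s}|\nabla^ju|.$$

Also $|\partial^\alpha u|\le U_i$, and the $l$-th derivative of the determinant is bounded by $C\beta_i^l$. All the $t$-derivatives vanish outside $\Omega$.

We have $N(f^\sharp,B_i)\le C$. This is immediate for the terms with $2j\ge n$. For $2j<n$ it follows from Hölder's inequality and the embedding $H^{s-j}\subset L^{n/j}$. Hence (ii) gives $\lambda\int_{B_i}U_i^2\le C\tau|B_i|$, and

$$\lambda\sum_i\beta_i^2\int_{B_i}U_i^2\le C\tau\sigma^2.$$

So the terms with $|\alpha|\ge1$ contribute at most $C\tau$ to $|\ddot\Pi|$. Since $\lambda\|u\|_K^2\le CP$, the Cauchy–Schwarz inequality shows that they contribute at most $C\sqrt P\sigma$ to $|\dot\Pi|$.

What remains of $\Pi(t)$, apart from a constant, is the term $\alpha=0$ and the cross term with $f^\flat$. Their sum is

$$\lambda\int\Big(\frac{a_0}2u^2+u\,(w\circ\Psi_t)\Big)\det(I+t\nabla b),\qquad w=\sum_\alpha(-1)^{|\alpha|}a_\alpha\partial^{2\alpha}f^\flat.$$

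Here $\|w\|_{C^2}\le C_\tau$ and $\lambda(\|u\|_\infty+\|u\|_\infty^2)\le CP$. The $l$-th derivative of this sum is therefore at most $C_\tau P\sigma^l$. This proves (16).

The same change of variables gives

$$\mu_t=\int_\Omega\Phi(u-f^\sharp\circ\Psi_t)\,p_t,\qquad p_t=(p\circ\Psi_t)\det(I+t\nabla b).$$

We have $\dot p=\mathrm{div}(pb)$ and $|\ddot p|\le C(|b|^2+|\nabla b|^2)$, so both have $L^2$ norm at most $C$. Also $\int_\Omega\ddot p=0$, because $\int_\Omega p_t=1$. Differentiation gives (17) and

$$\ddot\mu=\int_\Omega\Phi(g)\ddot p-2\int_\Omega\Phi'(g)(b\cdot\nabla f^\sharp)\dot p+\int_\Omega\Big(\Phi''(g)(b\cdot\nabla f^\sharp)^2-\Phi'(g)\nabla^2f^\sharp[b,b]\Big)p.$$

These formulas are clear for smooth $f^\sharp$. They extend to $f^\sharp\in H^s$ because, for fixed $u$, both sides are continuous in $f^\sharp$. The last two integrals have norm at most $C\tau$. The inner product of the first with $\mu$ equals $\int_\Omega(V(g)-\mathbf EV(g))\ddot p$. This proves (18). □

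We can now prove the first theorem.

*Proof of Theorem 2.* We fix $\tau$ at the end. Since $\mathcal E\le\phi(0)$, we may assume that $P$, and hence $\lambda$, is below any given constant depending on $\tau$.

We first gain smoothness. The function $\tilde f=-\nabla\mathcal R(f)/\lambda$ satisfies $\|\tilde f-f\|_K\le\lambda^4$. By (6), $\lambda\tilde f$ is the convolution of the kernel with a bounded function supported in $\mathcal X$. So $\|\tilde f\|_{H^{2s}}\le C/\lambda$. It suffices to prove the inequality for $\tilde f$. As $2s\ge s+2$, we may therefore assume that

$$f\text{ is }C\lambda^4\text{-stable},\qquad\mathcal R(f)\le-\kappa/2,\qquad\|u\|_{H^{s+2}}\le C_\tau/\lambda.$$

For any field $b$ from Lemma 8, the curve $f^{(t)}$ is then $C^2$ in $\mathcal H_K$, with

$$\dot f=-b\cdot\nabla u,\qquad\ddot f=\nabla^2u[b,b]+2\big((b\cdot\nabla)b\big)\cdot\nabla u.$$

The uniform bounds in Lemma 8 give $\|\dot f\|_K\le C_\tau\lambda^{-3/2}$ and $\|\ddot f\|_K\le C_\tau\lambda^{-3}$. Since $\mathcal R_\lambda(f^{(t)})=-\|\mu_t\|^2+\Pi(t)$, stability implies

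$$2\langle\mu,\dot\mu\rangle\le\dot\Pi+C_\tau\lambda,\qquad2\|\dot\mu\|^2\le-2\langle\mu,\ddot\mu\rangle+\ddot\Pi+C_\tau\lambda. \tag{19}$$

*Step 1: $V'(g)$ is small.* Take $\psi=V'(g)$ and $v=\sum_i\psi_i\varphi_i$. By Lemma 7, $\|v-\psi\|_{L^2(\Omega)}\le\omega(\psi)$ and $\lambda\|v\|_K^2\le C\mathbf E\psi^2$. Testing the gradient against $v$ and using (6), we get

$$2|\mathbf E[\psi v]|\le(\lambda\|f\|_K+C\lambda^4)\|v\|_K\le C\sqrt{P\,\mathbf E\psi^2}.$$

Writing $\mathbf E\psi^2=\mathbf E[\psi v]+\mathbf E[\psi(\psi-v)]$ and applying (iii) gives

$$\mathbf EV'(g)^2\le C\tau\mathcal E+C_\tau P. \tag{20}$$

*Step 2: $V(g)$ is nearly constant.* Apply Lemma 8 to $\psi=V(g)$. We have

$$\|b\cdot\nabla f^\sharp\|_{L^2}\le C\|b\|_{H^1}\|f^\sharp\|_{H^s}\le C\sigma.$$

Indeed, both factors lie in $L^4$ if $n\le2$, and they lie in $L^{2n/(n-2)}$ and $L^n$ if $n\ge3$. Now (15), (16), (17) and the first inequality in (19) give

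$$\sigma^2\le C\sigma\Big(\omega(\psi)+\sqrt{\mathbf EV'(g)^2}+C_\tau\sqrt P\Big)+C_\tau\lambda.$$

By (iii) and (20),

$$\mathbf{var}\,V(g)\le C\tau\mathcal E+C_\tau P. \tag{21}$$

*Step 3: $g$ concentrates at one value.* This step uses the concavity of $-\|\mu\|^2$. Fix $a\in\mathbb R$ and apply Lemma 8 to $\psi=\phi(g-a)$. The second inequality in (19), together with (16), (18) and (21), gives $\|\dot\mu\|^2\le C\sqrt\tau+C_\tau\sqrt P$. On the other hand, (15) and (17) give

$$\langle\Phi(a),\dot\mu\rangle\ge\mathbf{var}\,\psi-C\omega(\psi)-C\tau.$$

Therefore, uniformly in $a$,

$$\mathbf{var}\,\phi(g-a)\le\vartheta:=C\tau^{1/4}+C_\tau P^{1/4}.$$

We may assume $\vartheta<1$. Since $\mathbf E\phi(g(X)-g(X'))\ge\kappa/2$ and $\phi$ vanishes at infinity, some interval of bounded length contains $g(X)$ with probability at least $c$. Hence, for $\delta=\vartheta^{1/5}$, there is $a$ with $\Pr\{|g-a|\le\delta\}\ge c\delta$. On this event $\phi(g-a)\ge\phi(0)-C\delta^2$, while the mean of $\phi(g-a)$ is $V(a)$. Chebyshev's inequality and (7) give

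$$\mathcal E\le2(\phi(0)-V(a))\le C\delta^2+C\sqrt{\vartheta/\delta}\le C\vartheta^{2/5}.$$

*Step 4: conclusion.* If $\tau$ is small and $P$ is small in terms of $\tau$, Step 3 gives $\mathcal E\le e_0$. Then Lemma 6, (20) and (21) give $\mathcal E\le C\tau\mathcal E+C_\tau P$. We fix $\tau$ so small that also $C\tau\le\frac12$, and obtain $\mathcal E\le2C_\tau P$. □

*Proof of Proposition 3.* In this proof $c$ and $C$ do not depend on $h$, and dependence on $h$ is shown by a subscript. Write $\lambda=h^2w^4$, $\delta=h^{3/4}$ and $\Gamma(t)=e^{-t^2/2h^2}$. Then $W:=2(\phi(0)-\phi)/h^2$ equals $W_0-W_1$, where

$$W_0=1-\Gamma,\qquad W_1(t)=\tfrac12\big(\Gamma(t-1)+\Gamma(t+1)\big)-\Gamma(1)=\Gamma(1)\big(\Gamma(t)\cosh(t/h^2)-1\big).$$

For small $h$, these formulas give the following bounds.

- We have $W\le2$ everywhere, and $W(t)\ge\frac14$ for $|t|\ge\frac18$.
- We have $W_1\ge0$ for $|t|\le1$, $\ W_1\le\delta W_0$ for $|t|\le1-\delta$, and $W_1\ge\frac14$ for $1-h\le|t|\le1$.
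- We have $W_0(t/(1-\delta))\le(1-\delta)^{-2}W_0(t)$.

Take a smooth positive density with $p\ge1$ on $S=[0,\frac18]\cup[\frac78,1]$ and $p=p_0$ near $\frac12$. Put $\bar f=f-\mathbf Ef(X)$. Let $f$ minimize

$$I(f)=\frac{\mathcal R_\lambda(f)-\mathcal R(0)}{h^2w}=\frac{w^3}2\|f\|_K^2+\frac1{2w}\mathbf EW(f(X)-f(X'))$$

over $\mathcal C=\{f:\max_{\mathcal X}|\bar f|\ge1-\delta\}$. A minimizer exists because $\mathcal H_K$ embeds compactly in $C(\mathcal X)$. For small $w$, a bump of height $2$ and width $wp_0^{-1/4}$ at $\frac12$ shows that $I(f)\le\vartheta:=Cp_0^{3/4}$, with $C$ independent of $p_0$.

It follows that $\Pr\{|f(X)-a|>\frac18\}\le8\vartheta w$ for some $a$, and that $f$ is within $C\sqrt\vartheta$ of an affine function on each interval of length $w$. For small $p_0$ these two facts force $|f-a|\le\frac14$ on $S$. Fix such a density. The same argument on intervals of length $Cw$ gives $|f-a|\le C$ on $\mathcal X$. Hence $|\bar f|\le\frac12$ on $S$ for small $w$, and $\mathbf{var}f(X)=O_h(w)$ by (3).

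Taylor's formula gives $\|\mu-\Phi(\mathbf Ef)\|=O_h(w)$. So (7) yields

$$I(f)=\frac{w^3}2\|f\|_K^2+\frac1w\mathbf EW(\bar f)+O_h(w).$$

The same identity holds for $f_1=f/(1-\delta)$.

The maximum of $|\bar f|$ is attained at a point $x_0\notin S$. There $f'(x_0)=0$, so $|f(x)-f(x_0)|\le C(|x-x_0|/w)^{3/2}$. Suppose that the maximum equals $1-\delta$. Then $|\bar f_1|\le1$, and $|\bar f_1|\ge1-h$ on an interval of length $ch^{2/3}w$. The bounds on $W_0$ and $W_1$ give

$$I(f_1)\le(1-\delta)^{-3}I(f)-ch^{2/3}+O_h(w).$$

Since $\delta=o(h^{2/3})$, this is less than $I(f)$ if we take $h$ small and then $w$ small. As $f_1\in\mathcal C$, we have a contradiction.

Thus $f$ is an interior point of $\mathcal C$, and hence a local minimizer of $\mathcal R_\lambda$. The upper bound in the proposition follows from $I(f)\le\vartheta$. The lower bound holds because $|\bar f|\ge\frac12$ on an interval of length $cw$. □

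## 4 Convergence of gradient descent with decreasing regularization

In this section we prove Theorems 4 and 5. Let $q=n/s<2$. The ball $\mathbb B_R$ of radius $R$ in $\mathcal H_K$ has covering numbers in $C(\mathcal X)$ satisfying $\log\mathcal N(\mathbb B_R,\varepsilon)\le C(R/\varepsilon)^q$ [3].

For a symmetric function $H$ of two observations, put

$$\mathcal D(H)=\Big|\frac1{m^2}\sum_{i,j}H(z_i,z_j)-\mathbf EH(Z,Z')\Big|.$$

We use the Bernstein inequality for U-statistics; see [8] and [11, Lemma 14]. For $y\ge1$, with probability at least $1-2e^{-y}$,

$$\mathcal D(H)\le C\Big(\sqrt{\mathbf EH^2\,y/m}+\|H\|_\infty\,y/m\Big). \tag{22}$$

The diagonal terms contribute at most $2\|H\|_\infty/m$ and are included in this bound.

**Lemma 10.** *Let $R\ge1$ and $\Theta\subset\mathbb B_R\times\mathbb B_R$. Let $H_\theta$, $\theta\in\Theta$, be symmetric, with $|H_\theta|\le C$ and $|H_\theta-H_{\theta'}|\le C\|\theta-\theta'\|_{C(\mathcal X)}$. Let $0<\varepsilon\le1$ and $y\ge(R/\varepsilon)^q$. With probability at least $1-Ce^{-y}$,*

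$$\mathcal D(H_\theta)\le C\Big(\big(\sqrt{\mathbf EH_\theta^2}+\varepsilon\big)\sqrt{y/m}+y/m\Big)\qquad\text{for all }\theta\in\Theta.$$

*The constants do not depend on $R$.*

*Proof.* For $l\ge0$, take a $2^{-l}\varepsilon$-net of $\Theta$ whose cardinality has logarithm at most $C2^{lq}y$. Let $\theta_l$ be the point of this net nearest to $\theta$.

Apply (22), with a large multiple of $y$, to all the functions $H_{\theta_0}$. This gives a bound of the stated form. Next apply it, with a large multiple of $2^{lq}y$, to all the differences $H_{\theta_l}-H_{\theta_{l-1}}$. These are bounded by $C2^{-l}\varepsilon$, so their deviations are at most $C2^{-l(1-q/2)}\varepsilon\sqrt{y/m}$. When $2^{lq}y>m$ this bound is trivial. The deviations are summable because $q<2$, and the failure probabilities add up to at most $Ce^{-y}$. □

**Lemma 11.** *There are constants $c_1,C_1>0$ with the following property. For each fixed $R\ge1$ and all large $m$, the two statements below hold with probability at least $1-m^{-2}$.*

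*(a) For $\|f\|_K\le m$ and $k=0,1,2$,*

$$\|\nabla^k\mathcal R_{\mathbf z}(f)-\nabla^k\mathcal R(f)\|\le C(1+\|f\|_K)\sqrt{\frac{\log m}m}. \tag{23}$$

*(b) For $\|g\|_K\le R$ with $\mathrm{osc}_{\mathcal X}\,g\le\delta_0$,*

$$\langle\nabla\mathcal R_{\mathbf z}(f^*+g),g\rangle_K\ge c_1\mathbf{var}\,g(X)-C_1R\lambda_*. \tag{24}$$

*Proof.* For (a), apply Lemma 10 to

$$G_h^{(k)}\big(Y-f(X)-Y'+f(X')\big)\big(v(X)-v(X')\big)^k,\qquad f\in\mathbb B_{R'},\ v\in\mathbb B_1,$$

with $\varepsilon=1$ and $y=3R'^2\log m$. These functions are uniformly bounded, so the term $y/m$ can be absorbed. A union bound over dyadic $R'\in[1,2m]$ gives (23).

For (b), the left side of (24) is the empirical mean of

$$H_g=G_h'(\epsilon-\epsilon'-d)\,d,\qquad d=g(X)-g(X').$$

Since $|d|\le\delta_0$, the hypotheses of Lemma 10 hold with constants independent of $R$. Moreover,

$$\mathbf EH_g=-\mathbf E[\phi'(d)d]\ge|\phi''(0)|\,\mathbf{var}\,g,\qquad\mathbf EH_g^2\le C\,\mathbf{var}\,g.$$

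Take $\varepsilon^2=R\lambda_*$ and $y=m\varepsilon^2$. This is allowed because $m\lambda_*=\lambda_*^{-q/2}$. Lemma 10 gives $\mathcal D(H_g)\le C(\varepsilon\sqrt{\mathbf{var}\,g}+\varepsilon^2)$, and (24) follows. □

From now on $m$ is large. We work on the event that Lemma 11 holds, with $R=4(\|f^*\|_K+C_1+1)$, and that all runs of perturbed gradient descent succeed. This event has probability at least $1-1/m$.

*Proof of Theorem 4.* Put $A_j=\mathcal R_{\mathbf z,\lambda_j}(\hat f_j)-\mathcal R(f^*)$. No run increases its objective, and $\lambda_{j+1}=\lambda_j/2$. Hence

$$A_{j+1}\le A_j-\tfrac14\lambda_j\|\hat f_j\|_K^2. \tag{25}$$

Also $\mathcal R_{\mathbf z,\lambda_j}(\hat f_j)\le\mathcal R_{\mathbf z}(0)\le0$. Since $\mathcal R_{\mathbf z}\ge-G_h(0)$, this gives $\lambda_j\|\hat f_j\|_K^2\le2G_h(0)$.

Let $j\le j_0=\lfloor\frac1{12}\log_2m\rfloor$. Then $\lambda_j^5\ge m^{-10/24}$, while the right side of (23) at $\hat f_j$ is $O(m^{-11/24}\sqrt{\log m})$. So $\hat f_j$ is a $\lambda_j^5$-stable point of $\mathcal R_{\lambda_j}$, and $\mathcal R(\hat f_j)\le\mathcal R(0)+o(1)$. We have $\mathcal R(0)\le-c$, because $f^*$ is bounded and $\phi$ is nonnegative and positive near $0$.

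Theorem 2 and (23) therefore give a constant $C_2\ge1$ with

$$A_j\le C_2\lambda_j(1+\|\hat f_j\|_K^2).$$

Inserting this in (25), we obtain

$$A_{j+1}\le\vartheta A_j+\tfrac14\lambda_j,\qquad\vartheta=1-\frac1{4C_2}\in[\tfrac34,1).$$

Thus $A_j\le C\vartheta^j$ for $j\le j_0$. Since $A_j$ is nonincreasing, $A_j\le C\vartheta^{j/12}$ for all $j\le\log_2m$. In other words $A_j\le C\lambda_j^\gamma$, where $2^{-\gamma}=\vartheta^{1/12}$ and $0<\gamma<1$.

Using (23) once more, we conclude that

$$\mathcal E(\hat f_j)\le A_j-\frac{\lambda_j}2\|\hat f_j\|_K^2+C(1+\|\hat f_j\|_K)\sqrt{\frac{\log m}m}\le C\Big(\lambda_j^\gamma+\frac{\log m}{m\lambda_j}\Big).\qquad\square$$

*Proof of Theorem 5.* Let $e=\hat f_J-f^*$. By Theorem 4 and its proof, $\mathcal E(\hat f_J)\le Cm^{-c}$ and $\|e\|_K\le Cm^{s/(2s+n)}$.

*The first run.* Let $\lambda=1/\log m$ and $T=\lceil\log^3m\rceil$. Denote the iterates by $f_0=\hat f_J,\dots,f_T$, and put

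$$\tilde f_t=f_t-(1-\lambda/L)^te.$$

Then $\tilde f_0=f^*$ and

$$\tilde f_{t+1}=\tilde f_t-\frac1L\big(\nabla\mathcal R_{\mathbf z,\lambda}(\tilde f_t)+d_t\big),\qquad d_t=\nabla\mathcal R_{\mathbf z}(f_t)-\nabla\mathcal R_{\mathbf z}(\tilde f_t).$$

Since $\|f_{t+1}\|_K\le(1-\lambda/L)\|f_t\|_K+1$, both sequences have norm $O(m^{s/(2s+n)})$. So the right side of (23) is $O(m^{-c})$ along them. As $G_h'$ is bounded and Lipschitz, (3) gives

$$\|d_t\|_K\le Cm^{-c}+C\,\mathbf E\min\{|e(X)-e(X')|,1\}\le Cm^{-c},$$

after decreasing $c$.

A gradient step with step size $1/L$ and gradient error $d_t$ increases an $L$-smooth function by at most $\|d_t\|_K^2/2L$. Summing over $t$ and using (23), we get

$$\mathcal E(\tilde f_T)+\frac\lambda2\|\tilde f_T\|_K^2\le\frac\lambda2\|f^*\|_K^2+CTm^{-c}.$$

Also $\|f_T-\tilde f_T\|_K\le\exp(-\log^2m/L)\|e\|_K\le1/m$. Hence

$$\|f_T\|_K\le\|f^*\|_K+1,\qquad\mathcal E(f_T)\le C/\log m. \tag{26}$$

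*The second run.* Restart the index at $0$. Write $g_t=f_t-f^*$ and $v_t=\nabla\mathcal R_{\mathbf z,\lambda_*}(f_t)$. Each step decreases the objective by at least $\|v_t\|_K^2/2L$. The total decrease is at most $G_h(0)+o(1)$, so

$$\sum_tL^{-2}\|v_t\|_K^2\le1. \tag{27}$$

We claim that $\|g_t\|_K\le R$ for all $t$. By (26), $\|g_0\|_K\le R/2$. Suppose that the claim holds up to time $t$. For $i\le t$, the monotonicity of the objective, (23) and (26) give $\mathcal E(f_i)\le C/\log m$.

The ball $\mathbb B_R$ is compact in $C(\mathcal X)$. The functional $\mathcal E(f^*+g)$ is continuous on it and vanishes only when $g$ is constant on $\mathcal X$. So $\mathrm{osc}_{\mathcal X}\,g_i\le\delta_0$ for large $m$, and (24) gives

$$\langle v_i,g_i\rangle_K\ge c_1\mathbf{var}\,g_i+\lambda_*\big(\|g_i\|_K^2-(\|f^*\|_K+C_1)R\big). \tag{28}$$

By the choice of $R$, the right side is nonnegative whenever $\|g_i\|_K\ge R/2$. For such $i$ we have $\|g_{i+1}\|_K^2\le\|g_i\|_K^2+L^{-2}\|v_i\|_K^2$.

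Let $t_0\le t$ be the last time at which $\|g_{t_0}\|_K\le R/2$. By (27), $\|g_{t_0+1}\|_K\le R/2+1$. Using (27) again,

$$\|g_{t+1}\|_K^2\le(R/2+1)^2+1\le R^2.$$

This proves the claim, and so (28) holds at all times.

By (27), the run stops after at most $L^2\lambda_*^{-2}=O(m^2)$ steps. At that time $\langle v_t,g_t\rangle_K\le\lambda_*R$, and (28) yields

$$c_1\mathbf{var}[\hat f(X)-f^*(X)]\le(1+\|f^*\|_K+C_1)R\,\lambda_*.$$

Finally, each of the $J\le\log_2m$ perturbed runs takes $O(m^2\log^4m)$ steps. The proof is complete. □

## References

[1] G. Acosta, R. G. Durán, and M. A. Muschietti. Solutions of the divergence operator on John domains. *Advances in Mathematics*, 206:373–401, 2006.

[2] W. K. Allard. An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. *Proceedings of Symposia in Pure Mathematics*, 44:1–28, 1986.

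[3] M. Sh. Birman and M. Z. Solomjak. Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73:331–355, 1967.

[4] M. E. Bogovskii. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Doklady Akademii Nauk SSSR*, 248:1037–1040, 1979.

[5] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[6] D. Erdogmus and J. C. Principe. Generalized information potential criterion for adaptive system training. *IEEE Transactions on Neural Networks*, 13:1035–1044, 2002.

[7] J. Fan, T. Hu, Q. Wu, and D.-X. Zhou. Consistency analysis of an empirical minimum error entropy algorithm. *Applied and Computational Harmonic Analysis*, 41:164–189, 2016.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

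[9] T. Hu, Q. Wu, and D.-X. Zhou. Convergence of gradient descent for minimum error entropy principle in linear regression. *IEEE Transactions on Signal Processing*, 64:6571–6579, 2016.

[10] T. Hu, Q. Wu, and D.-X. Zhou. Distributed kernel gradient descent algorithm for minimum error entropy principle. *Applied and Computational Harmonic Analysis*, 49:229–256, 2020.

[11] T. Hu, Q. Wu, and D.-X. Zhou. Kernel gradient descent algorithm for information theoretic learning. *Journal of Approximation Theory*, 263:105518, 2021.

[12] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *International Conference on Machine Learning*, 2017. arXiv:1703.00887.

[13] N. Q. Le. On the second inner variation of the Allen–Cahn functional and its applications. *Indiana University Mathematics Journal*, 60:1843–1856, 2011.

[14] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46:2747–2774, 2018.

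[15] J.-Y. Meng, Y. Mao, and Z.-C. Guo. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712, 2026.

[16] J. C. Principe. *Information Theoretic Learning: Renyi's Entropy and Kernel Perspectives*. Springer, 2010.

[17] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[18] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.

[19] M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 160:19–64, 1988.

[20] M. Syed, P. Pardalos, and J. C. Principe. Invexity of the minimum error entropy criterion. *IEEE Signal Processing Letters*, 20:1159–1162, 2013.
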